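\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Mass Matrix Factorization\\[1mm]
for the 1D Shallow Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

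\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cai, Doktorova, Falgout, and
Herrera that factorizes the dense mass matrix of a one-dimensional shallow ReLU
neural network (NN). The proof takes a single NN function, writes it on each
subinterval in terms of its two end values, and expands one square. It needs no
auxiliary basis, and it yields the explicit factors for all breakpoints and all
integrable weights.

The same calculation covers the stiffness matrix, the boundary penalty, and the
reduced Hessian matrix. Hence, both algebraic systems of the damped block Newton
(dBN) method are solved in $\cO(n)$ operations, each by one tri-diagonal solve,
without the Sherman-Morrison formula or an explicit inverse.
\end{abstract}

\section{Introduction}

A shallow ReLU neural network (NN) on an interval is a linear spline with free
knots. A Ritz method built on such networks can put its breakpoints where the
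solution needs them, but the neurons have global support, and the algebraic
systems are dense and ill-conditioned. Cai, Doktorova, Falgout, and Herrera
developed a damped block Newton (dBN) method that solves these systems in
$\cO(n)$ operations for $n$ breakpoints, first for diffusion problems
\cite{CDFH1} and then for diffusion-reaction and least-squares problems
\cite{CDFH2}. The main theorem of \cite{CDFH2} is the factorization
\begin{equation}\label{intro}
   M_r(\bb)=Q^{-T}\,T_{M_r}\,Q^{-1}
\end{equation}
of the mass matrix, in which $Q$ and $T_{M_r}$ are explicit matrices with three
non-zero diagonals. Cai and Herrera \cite{CH} recently applied it to semi-linear
problems.

The earlier derivations known to us work with a second family of basis functions.
The proof of \eqref{intro} in \cite[Appendix A.2]{CDFH2} expands the neurons in
$2(n+1)$ discontinuous functions, determines two dense transition matrices, and
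regroups four matrix products. (Appendix A.1 there obtains a different
factorization from an inversion formula for structured matrices.) A shorter route
is through the hat functions of the finite element method. It was taken by Hong,
Siegel, Tan, and Xu \cite{HSTX} on uniform meshes, and by Park, Xu, and Xu
\cite[(3.11)--(3.14)]{PXX} on general meshes and for neurons of either
orientation; the latter is the work closest to ours. On that route, one verifies
piecewise formulas expressing the hat functions through neurons, with separate
cases at the boundary. To arrive at \eqref{intro}, one must then identify the
transition matrix with $Q^T$ and the finite element matrix with $T_{M_r}$.

The aim of this paper is to prove \eqref{intro} without any of these steps. Since
a symmetric matrix is determined by its quadratic form, it is enough to look at
one NN function $v$. Its weights are the differences of its slopes, and its
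slopes are the difference quotients of its nodal values. These two facts produce
$Q$, already in factored form, and expanding $v^2$ produces the four terms of
$T_{M_r}$. The first fact alone makes the reduced Hessian matrix tri-diagonal. We
claim no novelty for the two facts. They are classical, nodal values are the
coordinates in the hat basis, and $Q$ maps nodal values to weights in the
condition number estimate of \cite[Lemma 4.2]{CDFH2}. Our observation is that
they already prove the whole factorization theorem.

The remaining sections are arranged in the following way. Sections \ref{s:ritz}
and \ref{s:opt} set up the discretization and its algebraic systems. The
factorization is stated and proved as Theorem \ref{t:main} in Section
\ref{s:mass}. The Newton step is treated in Section \ref{s:dbn}, and
least-squares approximation in Section \ref{s:ls}. No result of the papers above
is used in the proofs.

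\section{Shallow Ritz Method for Diffusion-Reaction Problems}\label{s:ritz}

The model problem is $-(au')'+ru=f$ in $(0,1)$ with $u(0)=\alpha$ and
$u(1)=\beta$. The shallow Ritz method minimizes the penalized energy
\begin{equation}\label{J}
   J(u_n)=\frac12\int_0^1\big(a\,(u_n')^2+r\,u_n^2\big)\,dx-\int_0^1 f u_n\,dx
   +\frac{\gamma}{2}\big(u_n(1)-\beta\big)^2
\end{equation}
over the functions $u_n=\alpha+v$, where
\begin{equation}\label{v}
   v(x)=\sum_{i=0}^n c_i\,\sigma(x-b_i),\qquad
   0=b_0<b_1<\dots<b_n<b_{n+1}=1,
\end{equation}
and $\sigma(t)=\max\{0,t\}$. The unknowns are the linear parameters
$\bc=(c_0,\dots,c_n)^T$ and the non-linear parameters $\bb=(b_1,\dots,b_n)^T$.
We assume that $a$, $r$, and $f$ are integrable and that, almost everywhere,
\begin{equation}\label{signs}
   a\ge 0,\qquad r\ge r_0\ge 0,\qquad a+r>0,\qquad\text{and}\qquad\gamma\ge 0,
\end{equation}
where $r_0$ is a constant. This includes the setting of \cite{CDFH2}.

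For $k=0,\dots,n$, let
\[
   I_k=(b_k,b_{k+1}),\qquad h_k=b_{k+1}-b_k,\qquad
   t_k(x)=\frac{x-b_k}{h_k},\qquad\text{and}\qquad s_k=c_0+\dots+c_k .
\]
The neurons active on $I_k$ are those with $i\le k$, so $s_k$ is the slope of $v$
on $I_k$.

Operation counts refer to exact arithmetic. A point value of the data costs
$\cO(1)$, and so does the integral over one $I_k$ of $a$, $r$, or $f$ times a
polynomial of degree at most two. The only result that we quote is that Gaussian
elimination with partial pivoting solves a non-singular tri-diagonal system of
order $m$ in $\cO(m)$ operations \cite[Section 4.3]{GVL}.

\section{Optimality Conditions}\label{s:opt}

This section records the equations for the two groups of parameters.

For $i,j=0,\dots,n$, define the mass matrix, the stiffness matrix, and the
boundary vector by
\[
   M_r(\bb)_{ij}=\int_0^1 r\,\sigma(x-b_i)\sigma(x-b_j)\,dx,\qquad
   A_a(\bb)_{ij}=\int_{\max\{b_i,b_j\}}^1 a\,dx,\qquad d_i=1-b_i .
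\]
For $v$ in \eqref{v}, these definitions say that
\begin{equation}\label{forms}
   \bc^TM_r(\bb)\,\bc=\int_0^1 r\,v^2\,dx,\qquad
   \bc^TA_a(\bb)\,\bc=\int_0^1 a\,(v')^2\,dx,\qquad \bd^T\bc=v(1).
\end{equation}
Hence, $\nabla_{\bc}J(u_n)=\mathbf 0$ is the linear system
\begin{equation}\label{linear}
   \cA(\bb)\,\bc=\cF(\bb)\qquad\text{with}\qquad
   \cA(\bb)=A_a(\bb)+M_r(\bb)+\gamma\,\bd\bd^T,
\end{equation}
where the vector $\cF(\bb)$ is defined by
\begin{equation}\label{rhs}
   \bc^T\cF(\bb)=\int_0^1(f-\alpha r)\,v\,dx+\gamma(\beta-\alpha)\,v(1)
   \qquad\text{for all }\bc\in\R^{n+1}.
\end{equation}

Next, let $1\le i\le n$, let $a$ be continuous near $b_i$, and set
$\bar s_i=(s_{i-1}+s_i)/2$. The diffusion term of \eqref{J} equals
$\frac12\sum_k s_k^2\int_{I_k}a\,dx$, and its derivative in $b_i$ is
$\frac12a(b_i)(s_{i-1}^2-s_i^2)=-c_i\,a(b_i)\bar s_i$. In the other terms,
$\partial u_n/\partial b_i$ is $0$ for $x<b_i$ and $-c_i$ for $x>b_i$, with
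difference quotients bounded by $|c_i|$. Dominated convergence gives
\begin{equation}\label{grad}
   \frac{\partial J(u_n)}{\partial b_i}=c_iR_i\quad\text{with}\quad
   R_i=\int_{b_i}^1(f-ru_n)\,dx-a(b_i)\bar s_i-\gamma\big(u_n(1)-\beta\big).
\end{equation}

\begin{remark}
The formulas printed in \cite{CDFH2} have $f-\alpha$ in \eqref{rhs} and the
opposite sign on the last term of \eqref{grad}. The matrices are not affected,
and the solvers below accept any right-hand side.
\end{remark}

\section{Mass Matrix}\label{s:mass}

This section proves the factorization and then draws its consequences.

\subsection{Factorization}

Let $G$ be the backward difference matrix, that is, $(G\by)_k=y_k-y_{k-1}$ for
$k=0,\dots,n$ with $y_{-1}=0$, and let
\[
   D=\diag(h_0,\dots,h_n)\qquad\text{and}\qquad Q=GD^{-1}G .
\]
Since $G$ is unit lower bi-diagonal, $Q$ is invertible and lower triangular with
three diagonals. Denote by $W_j(\omega)$ the diagonal matrix with entries
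$\int_{I_k}\omega\,t_k^{\,j}\,dx$, $k=0,\dots,n$, by $I$ the identity matrix, and
by $\be$ the last coordinate vector. Set
\begin{align*}
   T_{M_r}&=(I-G)^TW_0(r)(I-G)+(I-G)^TW_1(r)\,G+G^TW_1(r)(I-G)+G^TW_2(r)\,G,\\
   T_{A_a}&=G^TD^{-2}W_0(a)\,G .
\end{align*}
These are the matrices of \cite[Appendix A.2]{CDFH2}, where $W_{i+j}(r)$ is
written $\mathbf D_{ij}(r)$.

\begin{theorem}\label{t:main}
For any integrable $r$ and $a$, the matrices $T_{M_r}$ and $T_{A_a}$ are
tri-diagonal, and
\begin{equation}\label{fac}
   M_r(\bb)=Q^{-T}T_{M_r}Q^{-1},\qquad
   A_a(\bb)=Q^{-T}T_{A_a}Q^{-1},\qquad \bd=Q^{-T}\be .
\end{equation}
\end{theorem}

\begin{proof}
For any $\bc\in\R^{n+1}$, let $v$ be the function \eqref{v}, and let
$y_k=v(b_{k+1})$; in particular, $y_{-1}=v(0)=0$. The slope of $v$ on $I_k$ is
$s_k=c_0+\dots+c_k=(y_k-y_{k-1})/h_k$, which means that
\begin{equation}\label{cQy}
   \bc=G\bs\quad\text{and}\quad\bs=D^{-1}G\by,\qquad\text{and hence}\qquad
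   \bc=Q\by .
\end{equation}
On $I_k$, we have $v=y_{k-1}+(y_k-y_{k-1})\,t_k$, and the two coefficients are
the $k$-th entries of $(I-G)\by$ and $G\by$. By \eqref{forms}, expanding the
square gives
\begin{align}
   \bc^TM_r(\bb)\,\bc&=\sum_{k=0}^n\int_{I_k}r\,
      \big(y_{k-1}+(y_k-y_{k-1})\,t_k\big)^2dx=\by^TT_{M_r}\by,\label{qM}\\
   \bc^TA_a(\bb)\,\bc&=\sum_{k=0}^n s_k^2\int_{I_k}a\,dx=\by^TT_{A_a}\by,
      \label{qA}
\end{align}
and $\bd^T\bc=y_n=\be^T\by$. Since $\by=Q^{-1}\bc$ and symmetric matrices with
the same quadratic form are equal, \eqref{fac} follows. The $k$-th term of each
sum depends on $y_{k-1}$ and $y_k$ only, so $T_{M_r}$ and $T_{A_a}$ are
tri-diagonal.
\end{proof}

\subsection{Inversion and Condition Number}

Adding the three terms of $\cA(\bb)$ gives the fast solver. The penalty changes
one diagonal entry, so no rank-one update is required.

\begin{corollary}\label{c:solve}
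Under \eqref{signs}, the matrix $\cA(\bb)$ is positive definite, and
\[
   \cA(\bb)^{-1}=Q\,T^{-1}Q^T\qquad\text{with the tri-diagonal matrix}\qquad
   T=T_{A_a}+T_{M_r}+\gamma\,\be\be^T .
\]
Applying $\cA(\bb)^{-1}$ to a vector takes $\cO(n)$ operations, and so does
solving \eqref{linear}, assembly included. The inverse of $M_r(\bb)$, whenever it
exists, is applied at the same cost.
\end{corollary}

\begin{proof}
If $\bc\ne\mathbf 0$, then some $s_k\ne0$. Both $v$ and $v'$ are then non-zero
almost everywhere on $I_k$, and \eqref{signs} and \eqref{forms} imply
$\bc^T\cA(\bb)\,\bc>0$. The formula for the inverse follows from \eqref{fac}.
Forming $T$, solving $T\by=Q^T\bw$ for a given $\bw$, and computing $Q\by$ each
take $\cO(n)$ operations; the same holds with $T_{M_r}$ in place of $T$ when
$M_r(\bb)$ is invertible. Finally, the entries of $Q^T\cF(\bb)$ are the
coefficients of $y_0,\dots,y_n$ in \eqref{rhs}, and each involves at most two
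subintervals.
\end{proof}

The bound on the spectral condition number in \cite[Section 4.1]{CDFH2} can be
read from the same formulas. The argument is essentially the one given there.

\begin{corollary}
If $0<r_0\le r\le r_1$ and $h_{\min}=\min_k h_k$, then
$\kappa\big(M_r(\bb)\big)\le\dfrac{64\,r_1\,(n+1)}{3\,r_0\,h_{\min}^3}$.
\end{corollary}

\begin{proof}
The largest eigenvalue is at most the trace, which is at most $r_1(n+1)/3$. By
\eqref{cQy} and $\|G\|_2\le2$, we have $|\bc|\le4|\by|/h_{\min}$. Together with
\eqref{qM}, this gives
\[
   \bc^TM_r(\bb)\,\bc\ge
   \frac{r_0}{3}\sum_{k=0}^n h_k\big(y_{k-1}^2+y_{k-1}y_k+y_k^2\big)
   \ge\frac{r_0h_{\min}}{4}\,|\by|^2\ge\frac{r_0h_{\min}^3}{64}\,|\bc|^2 .
   \qedhere
\]
\end{proof}

\section{The Damped Block Newton Method}\label{s:dbn}

An iteration of the dBN method first solves \eqref{linear}. With $\bc$ held
fixed, it then takes a damped Newton step in the breakpoints $b_i$ whose indices
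belong to a selected set $S\subseteq\{1,\dots,n\}$, where $c_i\ne0$ for $i\in S$.
This section shows that \eqref{qA} also solves the Newton system, for every
choice of $S$.

\begin{lemma}\label{l:hess}
For each $i\in S$, let $r$ and $f$ be continuous at $b_i$, and let $a$ be
continuous near $b_i$ and differentiable at $b_i$. Set
$g_i=r(b_i)u_n(b_i)-f(b_i)-a'(b_i)\bar s_i$. Then, for $i,j\in S$,
\begin{equation}\label{K}
   \frac{\partial^2J(u_n)}{\partial b_j\,\partial b_i}=c_iK_{ij}c_j
   \qquad\text{with}\qquad
   K_{ij}=\frac{g_i}{c_i}\,\delta_{ij}+\int_{\max\{b_i,b_j\}}^1r\,dx+\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $R_i$ in \eqref{grad} with respect to $b_j$. The lower limit of the
integral and the factor $a(b_i)$ contribute $g_i\delta_{ij}$. The dependence of
$u_n$ on $b_j$ contributes
$c_j\big(\int_{\max\{b_i,b_j\}}^1r\,dx+\gamma\big)$.
\end{proof}

The reduced Newton direction is therefore obtained by solving $K\bxi=-\bR$, where
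$\bR=(R_i)_{i\in S}$, and dividing each entry of $\bxi$ by the corresponding
$c_i$. From here on, the $g_i$ may be arbitrary real numbers. Write
$S=\{i_1<\dots<i_m\}$, put $i_0=0$ and $i_{m+1}=n+1$, and let
\[
   \lambda_k=\frac{g_{i_k}}{c_{i_k}}\quad(1\le k\le m)\qquad\text{and}\qquad
   \rho_k=\int_{b_{i_k}}^{b_{i_{k+1}}}r\,dx\quad(0\le k\le m).
\]
In this section, $G$ and $\be$ have order $m$.

\begin{lemma}\label{l:K}
The matrix $K$ in \eqref{K} satisfies
\begin{equation}\label{GKG}
   G^TKG=G^T\diag(\lambda_1,\dots,\lambda_m)\,G+\diag(\rho_1,\dots,\rho_m)
   +\gamma\,\be\be^T,
\end{equation}
which is tri-diagonal. Moreover, $K$ is positive definite if
\begin{equation}\label{cond}
   \frac{g_i}{c_i}+\frac{r_0}{4}\min\{h_{i-1},h_i\}>0
   \qquad\text{for all } i\in S .
\end{equation}
\end{lemma}

\begin{proof}
The integrals in \eqref{K} are entries of the stiffness matrix with weight $r$
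and breakpoints $b_{i_1},\dots,b_{i_m}$. Apply the first equality in \eqref{qA}
to this matrix and to the linear parameters $(0,\xi_1,\dots,\xi_m)$. The slopes
are $z_0=0$ and $z_k=\xi_1+\dots+\xi_k$, so $\bxi=G\bz$ and
\begin{equation}\label{qK}
   \bxi^TK\bxi=\sum_{k=1}^m\lambda_k\xi_k^2+\sum_{k=1}^m\rho_kz_k^2
   +\gamma z_m^2 .
\end{equation}
This is \eqref{GKG}. For positivity, we use the same elementary inequality as
\cite[Lemma 4.3]{CDFH1} and \cite[Lemma 4.1]{CH}. The number
$\mu_k=r_0\min\{h_{i_k-1},h_{i_k}\}$ exceeds neither $\rho_{k-1}$ nor $\rho_k$,
and $\xi_k^2\le2z_{k-1}^2+2z_k^2$. Hence,
$\sum_k\mu_k\xi_k^2\le4\sum_k\rho_kz_k^2$, which, together with \eqref{qK},
implies $\bxi^TK\bxi\ge\sum_k(\lambda_k+\mu_k/4)\,\xi_k^2$.
\end{proof}

\begin{corollary}\label{c:dbn}
If the reduced Hessian matrix is invertible, and in particular if \eqref{cond}
holds, then the linear parameters and the Newton direction of a dBN iteration are
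computed in $\cO(n)$ operations.
\end{corollary}

\begin{proof}
Corollary \ref{c:solve} provides $\by$, $\bs$, and $\bc$. All $g_i$, $R_i$, and
$\rho_k$ are then obtained from point values and running sums of integrals over
the subintervals, in $\cO(n)$ operations in total. It remains to solve the
non-singular tri-diagonal system $(G^TKG)\,\bz=-G^T\bR$ and to set $\bxi=G\bz$.
\end{proof}

\begin{remark}
The Hessian solver in \cite[Section 5]{CDFH2} uses the inverse of the stiffness
matrix with weight $r$ and then the Sherman-Morrison formula. That inverse does
not exist if $r$ vanishes between two consecutive breakpoints, and the formula
requires $K$ to be invertible without its penalty term. Corollary \ref{c:dbn}
needs neither condition. As in \cite{CDFH2}, the count concerns the two algebraic
solves; the line search and the sorting of the breakpoints are not included.
\end{remark}

\section{Least-Squares Approximation}\label{s:ls}

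Let $u\in L^2(0,1)$, and let the weight $r$ be bounded and positive almost
everywhere. Up to an additive constant, the loss
$\frac12\int_0^1r\,(u_n-u)^2\,dx$ is the functional \eqref{J} with $a=0$,
$\gamma=0$, and $f=ru$. These data satisfy \eqref{signs}, so Sections
\ref{s:mass} and \ref{s:dbn} apply as they stand.

For a discrete loss, assign each sample point to one closed subinterval that
contains it, and replace the integrals against $r\,dx$ by weighted sums. Equation
\eqref{qM} uses only a pointwise formula for $v$, and so the factorization of the
mass matrix remains valid.

\section{Discussion and Conclusion}

The factorization theorem of \cite{CDFH2}, with its explicit factors, follows
from the relations $\bc=G\bs$ and $\bs=D^{-1}G\by$ and the expansion of one
square. The original proof needs a discontinuous basis and two transition
matrices, and the hat function argument needs piecewise identities, boundary
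cases, and an identification of the factors. The present proof uses the same
coordinates as the latter, but has none of these steps.

The two systems of the dBN method also receive a common explanation. The system
for the linear parameters is tri-diagonal when written in nodal values, and the
system for the non-linear parameters is tri-diagonal when written in slopes. In
both, the boundary penalty is a single diagonal entry.

\end{document}
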